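\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xb}{x^{\mathrm b}}
\newcommand{\xc}{x^{\mathrm c}}
\newcommand{\xe}{x^{\mathrm e}}
\newcommand{\he}{\hat\epsilon}

\begin{document}

\title{Online Reinforcement Learning for Time-Varying MDP:\\ Minimax Regret without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider learning, on one trajectory without resets, in a Markov decision process (MDP) whose rewards and transitions may change completely at every step. The learner knows only that the whole sequence of dynamics belongs to a given class $\mathcal M$. We prove that the minimax dynamic regret over the worst such class is $\Theta\big(H\sqrt{SAT\log|\mathcal M|}\big)$, where $S$ and $A$ are the numbers of states and actions, $T$ is the horizon, and $H$ bounds the span of the optimal value function. Our bounds match up to an absolute constant when $4\log T\le\log|\mathcal M|\le T/(2H^2SA)$, under mild conditions on $S$, $A$ and $H$. No periodicity, variation budget, mixing or communication is assumed. The algorithm needs only posterior samples and convex programs, and it extends to infinite and misspecified classes. As consequences, we obtain $\sqrt T$ regret, up to logarithms, when each state-action pair has its own unknown period, and we show that a pattern of non-stationarity can be learned if and only if it has zero entropy. We also determine the price of not knowing $H$, up to logarithms.
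\end{abstract}

\section{Introduction}
In reinforcement learning (RL), an agent controls a system whose dynamics it has to learn from its own experience. Many systems, such as networks and inventories, run continuously and cannot be reset, while the conditions around them keep changing. A basic question is which kinds of change can be learned, and at what cost in regret.

The usual answer is that the change must be rare or slow. Regret bounds for non-stationary Markov decision processes (MDPs) depend on the number $m$ of changes or on their total variation $\mathcal V$ \cite{jaksch,ortner,cheung}. The optimal order in these parameters is $\min\{\sqrt{mT},\mathcal V^{1/3}T^{2/3}+\sqrt T\}$ \cite{weiluo}. Aniket and Chattopadhyay \cite{aniket22} pointed out that variation-based bounds are linear in $T$ for a periodic MDP. They obtained sublinear regret by adding the phase to the state. Their sequel \cite{aniket23} improves the dependence on the period and studies an unknown period numerically. The minimax algorithms for stationary MDPs \cite{zhangji,boone,zamir} can be run on the same augmented MDP. However, augmentation needs a short common period. It fails if the phase occasionally slips, if two cycles are incommensurate, or if different parts of the system have different periods.

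What these examples share with periodic and slowly varying MDPs is a short description. For bandits, this is known to be enough. With time as the context, a class $\mathcal M$ of reward sequences can be learned with regret $O(\sqrt{AT\log|\mathcal M|})$ \cite{agarwal,squarecb}, and Min and Russo \cite{minrusso} bound Bayesian regret through an entropy rate. Bandits with a separate period for each arm are studied in \cite{seasonal}. There are also results for general model classes in episodic and contextual MDPs, which are reset after every episode \cite{dec,levy23,levy26,cmdp}. Without resets, the general theory of \cite{loop} relies on an eluder-type dimension, which can be as large as $\min\{|\mathcal M|,T\}$ once time is part of the state.

It is not evident that the rate $\sqrt T$ should survive without resets. The learner can never stop exploring, because two models may agree until an arbitrary time. Each exploration requires a trip to another state, which acts as a switching cost, and switching costs raise the regret of adversarial bandits to $T^{2/3}$ \cite{dekel}. To our knowledge, no $\sqrt T$ bound was known for a general class of time-varying MDPs without resets.

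Our contributions are as follows.
\begin{itemize}
\item We give an algorithm with regret $O(H\sqrt{SAT\log(|\mathcal M|/\delta)})$, with probability $1-\delta$, against the optimal time-dependent policy, for every class $\mathcal M$ (Theorem~\ref{thm:upper}). The theorem also covers infinite and misspecified classes, and $S$ can be replaced by the rank of the transition matrices.
\item We prove a lower bound that matches up to a constant. We also show that the algorithm's loss from an unknown $H$ is unavoidable, up to logarithms (Theorem~\ref{thm:lower}).
\item We derive bounds for multi-periodic and quasi-periodic MDPs with unknown frequencies, and we characterize the learnable patterns of non-stationarity (Section~\ref{sec:app}).
\end{itemize}

\section{Problem Formulation}
The state space $\mathcal S$ and the action space $\mathcal A$ have $S$ and $A$ elements, and the horizon is $T\ge3$. An \emph{environment} is a sequence $M=(p_t)_{t\le T}$, where $p_t(r,s'|s,a)$ is the probability of reward $r$ and next state $s'$ when action $a$ is played in state $s$ at time $t$. We write $p_t(s'|s,a)$ for the marginal of the next state. We take $r\in\{0,1\}$; a reward in $[0,1]$ can be rounded at random without changing its mean. The learner starts at $s_1$ and observes only its own trajectory.

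The optimal values and the gaps of $M$ are given by $V_{T+1}=0$ and
\[
Q_t(s,a)=\sum_{r,s'}p_t(r,s'|s,a)\big(r+V_{t+1}(s')\big),\qquad V_t(s)=\max_aQ_t(s,a),\qquad g_t(s,a)=V_t(s)-Q_t(s,a).
\]
The \emph{dynamic regret} is
\[
\Delta=V_1(s_1)-\sum_{t=1}^Tr_t .
\]
Thus the learner competes with a policy that knows all present and future dynamics. Our bound involves three parameters.

\emph{Span.} Let $H(M)=1+\max_t\mathrm{sp}(V_t)$, where $\mathrm{sp}(V)=\max V-\min V$. Then $0\le g_t\le H(M)$. Some dependence on the span is necessary, since otherwise one wrong action can cost order $T$. For a periodic MDP whose augmented MDP has diameter $D_{aug}$, optimal gain $\rho^*$ and optimal bias $b^*$, one has $|V_t(s)-(T-t+1)\rho^*|\le \mathrm{sp}(b^*)\le D_{aug}$. Hence $H(M)\le1+2D_{aug}$, and $\Delta$ differs from the regret in \cite{aniket22} by at most $D_{aug}$.

\emph{Description cost.} The learner holds a probability measure $w$ on environments. Let $\chi^2(p\|p')=\sum p^2/p'-1$. We say that $w$ \emph{describes $M$ at cost $K\geq0$} if
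\begin{equation}\label{eq:cost}
w\Big\{M':\ \sum_{t=1}^T\max_{s,a}\chi^2\big(p_t(\cdot|s,a)\,\|\,p'_t(\cdot|s,a)\big)\le K\Big\}\ge e^{-K}.
\end{equation}
This is a prior mass condition of the kind used in Bayesian nonparametrics \cite{ggv}. The uniform measure on a finite class $\mathcal M$ describes each member at cost $\log|\mathcal M|$. The true environment is fixed rather than drawn from $w$, and it need not lie in the support of $w$.

\emph{Width.} Let $\kappa\ge1$ be a number such that $\sum_{s'}\max_{s,a}p'_t(s'|s,a)\le\kappa$ for all $t$ and all $M'$ in the support of $w$. This is a pushforward coverability condition \cite{amortila}. One can always take $\kappa=S$. If all transition matrices have rank at most $d$, one can take $\kappa=d$, because every row is then a combination of $d$ fixed rows with coefficients in $[-1,1]$ \cite{spanner}.

Throughout, $h^2(p,p')=1-\sum\sqrt{pp'}$ is the squared Hellinger distance, and $\lesssim$ hides absolute constants only.

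\section{The proposed algorithm}
We call our method duelling-flows RL (DFRL). It splits the trajectory into episodes of random length. Ending an episode only means making a new plan from the current state; the system is not reset.

\subsection{DFRL algorithm}
At the start of each episode, Algorithm~\ref{alg:main} builds a Markov forecast $\bar p$ of the next $L$ steps. It samples from a tempered posterior, as in \cite{zhang06,chenmeibai}, and aggregates the samples by a variant of the metric median \cite{hsu}. The parameter $B$ is an initial guess of the span. The guess is doubled when too many episodes have been used. The absolute constant $c_0$ is fixed in Appendix~\ref{app:complete}.

\begin{algorithm}[H]
\caption{DFRL}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $w$, $\kappa$, $K$, $B\ge1$, $\delta\in(0,1)$.
\STATE \textbf{Initialization:} $\Lambda=K+\log(6/\delta)$, $G=\sqrt{\kappa AT\Lambda}$, $L=\lceil T/G\rceil$, $k_0=\lceil c_0G\rceil$, $n=\lceil8\log(T^2SA)\rceil$.
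\FOR{episode $k=1,2,\dots$, starting at time $t_k\le T$}
\STATE \textbf{1. Set the parameters:} $L_k=\min\{L,T-t_k+1\}$ and $B_k=B\,2^{\lfloor(k-1)/k_0\rfloor}$.
\STATE \textbf{2. Sample:} draw $n$ independent environments from
$w_k(dM')\propto w(dM')\prod_{t<t_k}p'_t(r_t,s_{t+1}|s_t,a_t)^{1/2}$.
\STATE \textbf{3. Forecast:} for each $(t,s,a)$ with $t_k\le t<t_k+L_k$, consider the $n$ sampled laws of $(r,s')$. Find a smallest closed Hellinger ball that is centred at one of them and contains more than $n/2$ of them. Let $\bar p_t(\cdot|s,a)$ be the average of the samples in this ball.
\STATE \textbf{4. Plan:} compute a flow $x$ by Algorithm~\ref{alg:plan}.
\STATE \textbf{5. Execute:} follow the policy of $x$ until it stops.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Planning with flows}
Within an episode, we number the steps $1,2,\dots$ and call the current state $s_1$. A \emph{flow} of length $\ell$ is a nonnegative array $x=(x_t(s,a))_{t\le\ell}$ such that $\sum_ax_t(s,a)\le x^{\rm in}_t(s)$ for all $t$ and $s$, with equality for $t=1$. Here
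\[
x_1^{\rm in}(s)=\mathbf 1\{s=s_1\},\qquad x^{\rm in}_{t+1}(s')=\sum_{s,a}x_t(s,a)\,\bar p_t(s'|s,a).
\]
The \emph{policy of $x$} plays $a$ at $(t,s)$ with probability $x_t(s,a)/x_t^{\rm in}(s)$ and stops with the remaining probability. It stops surely if $x^{\rm in}_t(s)=0$ or $t=\ell+1$. Under the forecast, it plays $(s,a)$ at step $t$ with probability $x_t(s,a)$. Conversely, every policy that acts at least once and may then stop defines a flow in this way. The flows form a polytope.

Write $|x_t|=\sum_{s,a}x_t(s,a)$, which is nonincreasing in $t$, and $\ip{x_t}{f_t}=\sum_{s,a}x_t(s,a)f_t(s,a)$. Call $x$ \emph{long} if $|x_\ell|\ge1/2$. With $\bar r_t(s,a)$ the forecast mean reward, define
\[
\Psi(x,y)=\sum_{t\le\ell}\big(|x_t|\ip{y_t}{\bar r_t}-|y_t|\ip{x_t}{\bar r_t}\big),\qquad
\Gamma_\ell=\min_{x\text{ long}}\ \max_y\ \Psi(x,y).
\]
The payoff $\Psi(x,y)$ is the expected lead of $y$ over $x$ when the two policies run independently until one of them stops. It is bilinear, so the minimum and the maximum can be exchanged. We have $\Gamma_1=0$, and $\Gamma_\ell\ge0$ because $\Psi(x,x)=0$. Extending a minimizer by one step without stopping gives
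\begin{equation}\label{eq:lip}
\Gamma_{\ell+1}\le\Gamma_\ell+1 .
\end{equation}
Finally, let $\omega_1(s)=\mathbf 1\{s=s_1\}$ and $\omega_{t+1}(s')=\max_{s,a}\bar p_t(s'|s,a)$.

\begin{algorithm}[H]
\caption{Planning}\label{alg:plan}
\begin{algorithmic}
\STATE \textbf{Input:} $\bar p$, the current state, $L_k$, $B_k$.
\STATE \textbf{1. Horizon:} let $\ell$ be the largest integer in $[1,L_k]$ with $\Gamma_\ell\le B_k$.
\STATE \textbf{2. Base and challenger:} find a long flow $\xb$ and a flow $\xc$ such that $\Psi(\xb,y)\le\Gamma_\ell\le\Psi(z,\xc)$ for all flows $y$ and all long flows $z$.
\STATE \textbf{3. Explorer:} let $\xe$ maximize $\sum_{t,s,a}\omega_t(s)\log y_t(s,a)$ over $\mathcal C=\{\text{flows }y:\Psi(\xb,y)\ge-B_k\}$. Coordinates that vanish for every flow are left out of the sum.
\STATE \textbf{Output:} $x=(\xb+\xc+\xe)/3$.
\end{algorithmic}
\end{algorithm}

The explorer uses the logarithmic barrier of \cite{squarecb,levy23}. Two further ideas are needed because $L$ is of order $\sqrt T$, so that we cannot afford to lose any power of $L$.

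First, the forecast can have span of order $L$, for example if it contains a trap that does not exist. Step 1 shortens the horizon until the forecast behaves like an environment of span about $B_k$. If the horizon has to be shortened although $B_k$ is well above the true span, then the forecast is wrong, and we show that the three flows detect this.

Second, regret grows with the sum of the forecast errors along an episode, while the squared Hellinger distance between two laws of an episode is at most one. A direct comparison of these quantities loses a factor $L$. Lemma~\ref{lem:surrogate} constructs a surrogate error that avoids this loss.

\subsection{Analysis}
\begin{theorem}\label{thm:upper}
There are absolute constants $c_0$ and $C$ with the following property. Let $w$ describe the true environment $M$ at cost $K$, and let $H=H(M)$. For every $B\ge1$, with probability at least $1-\delta$, DFRL satisfies
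\[
\Delta\le C\Big(B+\frac{H^2}{B}\Big)\sqrt{\kappa AT\Big(K+\log\frac6\delta\Big)} .
\]
In particular, if $M$ belongs to a finite class $\mathcal M$ and $H(M)$ is at most a known number $H$, then the choice $B=H$ gives
\[
\Delta\le 2CH\sqrt{SAT\log(6|\mathcal M|/\delta)} .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all integers $S\ge4$, $A\ge3$ and $H\ge8+\log_2S$.
\begin{enumerate}
\item[(i)] Let $4\log T\le K\le T/(2H^2SA)$. There is a class of at most $e^K$ environments, all with $H(M)\le H$, such that every algorithm has $\E\Delta\ge cH\sqrt{SATK}$ on some member.
\item[(ii)] Let $T\ge8H^2SA$. There is a class of at most $T^3$ environments, all with $H(M)\le H$, that contains an environment $M_0$ with $H(M_0)\le2$ and has the following property. Every algorithm with $\E\Delta\le R_0$ on $M_0$ has $\E\Delta\ge c\min\{T,\,H^2SAT/R_0\}$ on another member.
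\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

Theorem~\ref{thm:upper} with $\delta=1/T$ matches part (i) up to a constant. Part (ii) with $R_0\approx B\sqrt{SAT}$ shows that the factor $B+H^2/B$ cannot be improved in general by more than logarithms, for $1\le B\le H$. A learner with no information about the span can use $B=1$ and still has regret of order $\sqrt T$.

\begin{remark}
Apart from sampling, an episode requires at most $L$ linear programs and one concave maximization, all of size polynomial in $S$, $A$ and $L$. The algorithm takes $T$ and $K$ as inputs, and we have not optimized the constants. Its optimality refers to the worst class of a given size. For a single known period, the stationary algorithms of \cite{boone,zamir} on the augmented MDP have a better leading dependence on $H$, $S$ and $A$.
\end{remark}

\section{Applications}\label{sec:app}
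\subsection{Regret of existing methods}
In the settings below, the number of changes and the total variation can be of order $T$, so the bounds of \cite{jaksch,ortner,cheung,weiluo} are linear. There need not be a common period below $T$, so augmentation \cite{aniket22,aniket23} gives no guarantee. One could also treat blocks of $L$ steps as episodes of a contextual MDP. Cutting the trajectory costs $HT/L$, and the general episodic bounds are at least of order $L\sqrt{SAT\log|\mathcal M|}$, up to logarithms. This black-box approach therefore gives $T^{3/4}$ at best.

\subsection{Regret of DFRL}
Assume that $H(M)\le H$ for a known $H$. The following results are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Many unknown periods]\label{cor:periods}
Suppose that each sequence $t\mapsto p_t(\cdot|s,a)$ has its own unknown period $N_{sa}\le T$, and that $\sum_{s,a}N_{sa}\le N$ for a known $N$. There is a measure $w$, whose tempered posteriors can be sampled in polynomial time, for which $\Delta\lesssim HS\sqrt{ANT\log(T/\delta)}$ with probability at least $1-\delta$.
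\end{corollary}
The bound depends on the sum of the periods, whereas augmentation pays for their least common multiple. If the periods are the first $SA$ primes, the sum is polynomial in $SA$ and the least common multiple is at least $2^{SA}$.

\begin{corollary}[Quasi-periodic MDP]\label{cor:quasi}
Let $p_t(\cdot|s,a)=f_{s,a}(t\lambda)$, where $\lambda\in\mathbb R^d$ and the functions $f_{s,a}$ are unknown. Suppose that each $f_{s,a}$ has period one in every coordinate, has $\beta$-H\"older norm at most $C_f$, and gives every outcome probability at least $p_0>0$. Then a suitable $w$ gives $\E\Delta=O\big(HT^{(\beta+d)/(2\beta+d)}\big)$, with a constant depending only on $S,A,\beta,d,C_f,p_0$.
\end{corollary}

Finally, a \emph{pattern} is any nonempty set $\Sigma\subseteq\{1,\dots,q\}^{\mathbb N}$. Let $\Sigma_T$ be its set of prefixes of length $T$. An environment \emph{follows} $\Sigma$ if $p_t=\theta_{\sigma_t}$ for an unknown $\sigma\in\Sigma$ and unknown kernels $\theta_1,\dots,\theta_q$. The symbols $\sigma_t$ are not observed.

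\begin{corollary}[Learnable patterns]\label{cor:entropy}
On environments that follow $\Sigma$, a suitable $w$ gives
\[
\E\Delta\lesssim H\sqrt{SAT\big(\log|\Sigma_T|+qS^2A\log T\big)} .
\]
For fixed $q$, $S$, $A\ge2$ and $H\ge1$, the minimax expected regret over these environments is $o(T)$ if and only if $\log|\Sigma_T|=o(T)$.
\end{corollary}
For example, an unknown period of at most $q$ with $m$ arbitrary phase slips gives regret of order $\sqrt{(m+1)T\log T}$ when the other parameters are fixed. For a subshift $\Sigma$, the condition in the corollary says that its topological entropy is zero.

\section{Conclusion}
We have determined the minimax regret of RL without resets over general classes of time-varying MDPs. It is governed by the description length of the dynamics, however fast they change. Periodic and piecewise stationary MDPs are two special cases. It remains open to decide for which families the cost $K$ can be learned without a loss in rate, and to find the optimal dependence on $H$, $S$ and $A$ for specific families such as that of Corollary~\ref{cor:periods}.

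\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Appendix~\ref{app:split} reduces the regret to the expected gaps of the episodes. Appendix~\ref{app:forecast} bounds the total forecast error. Appendix~\ref{app:episode} bounds the gaps of one episode by its forecast error, and Appendix~\ref{app:complete} combines these estimates.

Since $\Delta\le T$, we may assume that $G\le T$. Then
\begin{equation}\label{eq:params}
T/L\le G,\qquad \kappa AL\Lambda\le2G .
\end{equation}
Let $\delta'=\delta/6$. We use six events, each of probability at least $1-\delta'$. No constant hidden by $\lesssim$ depends on $c_0$ before $c_0$ is fixed.

\subsection{Splitting into episodes}\label{app:split}
Each episode has at least one step, so there are at most $T$ episodes. Let $\tau_k$ be the length of episode $k$, and let $\Delta_k\in[0,HL]$ be the sum of $g_t(s_t,a_t)$ over its steps. Let $P_k$ be the law of the episode given the past and the samples of Step 2, and let $\E_k$ be the corresponding expectation.

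If $\zeta_1,\dots,\zeta_T\in[0,1]$ are adapted and have conditional means $\mu_k$, then each of the inequalities
\begin{equation}\label{eq:conc}
\sum_k\zeta_k\le2\sum_k\mu_k+\log\frac1{\delta'},\qquad \sum_k\mu_k\le2\sum_k\zeta_k+2\log\frac1{\delta'}
\end{equation}
holds with probability at least $1-\delta'$. This follows from Markov's inequality, since $e^{\zeta}\le1+2\zeta$ and $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$.

Telescoping gives $\Delta=\sum_k\Delta_k+\sum_t\big(Q_t(s_t,a_t)-r_t-V_{t+1}(s_{t+1})\big)$. The last sum is a martingale with increments bounded by $H$. By Azuma's inequality, \eqref{eq:conc} and \eqref{eq:params}, with probability at least $1-2\delta'$,
\begin{equation}\label{eq:split}
\Delta\le2\sum_k\E_k\Delta_k+HL\Lambda+H\sqrt{2T\Lambda}\le2\sum_k\E_k\Delta_k+4HG .
\end{equation}

\subsection{Bounding the forecast error}\label{app:forecast}
The first lemma is a discrete form of the classical comparison between the Hellinger distance and the Hellinger process \cite{js}. We include a proof.

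\begin{lemma}\label{lem:hell}
Let $P$ and $P'$ be the laws of an episode under the same policy and initial state, with kernels $p$ and $p'$. Let $\tau$ be the length of the episode, $\epsilon_t=h\big(p_t(\cdot|s_t,a_t),p'_t(\cdot|s_t,a_t)\big)$ and $Z=1-\prod_{t\le\tau}(1-\epsilon_t^2)$. For every function $f$ of the episode with values in $[0,1]$,
\[
\E_Pf\le2\E_{P'}f+4h^2(P,P'),\qquad\text{and}\qquad \tfrac1{32}h^2(P,P')\le\E_PZ\le8h^2(P,P').
\]
\end{lemma}
\begin{proof}
The first claim follows by squaring $\|\sqrt{fP}\|_2\le\|\sqrt{fP'}\|_2+\sqrt2\,h(P,P')$. It holds for any two laws.

Let $R$ be the law of the episode under the kernels $\sqrt{p_tp_t'}/(1-\epsilon_t^2)$, chosen arbitrarily where $\epsilon_t=1$. Then $\sqrt{PP'}=(1-Z)R$, so $h^2(P,P')=\E_RZ$. By $R\ge\sqrt{PP'}$ and H\"older's inequality,
\[
\textstyle\sum\sqrt{PR}\ge\sum P^{3/4}P'^{1/4}\ge\big(\sum\sqrt{PP'}\big)^{3/2}.
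\]
Hence $h^2(P,R)\le\frac32h^2(P,P')$. The first claim now gives $\E_PZ\le2\E_RZ+4h^2(P,R)\le8h^2(P,P')$. By symmetry, the same bound holds for $\E_{P'}Z$.

Put $W_t=\prod_{u<t}(1-\epsilon_u^2)$. Then $Z=\sum_tW_t\epsilon_t^2$ and $Z\le1-(1-Z)^2\le2\sum_tW_t^2\epsilon_t^2$. On prefixes that end with $(s_t,a_t)$, we have $W_tR=\sqrt{PP'}$. The Cauchy--Schwarz inequality over all times and prefixes therefore gives
\[
h^2(P,P')=\E_RZ\le2\sum_t\sum_{\text{prefixes}}\sqrt{PP'}\,W_t\epsilon_t^2\le2\sqrt{\E_PZ\cdot\E_{P'}Z}\le2\sqrt{8h^2(P,P')\,\E_PZ}.
\]
This proves the remaining bound.
\end{proof}

From now on, $\epsilon_t(s,a)=h\big(p_t(\cdot|s,a),\bar p_t(\cdot|s,a)\big)$ is the error of the current forecast, and $Z$ is built from these errors. Let $\bar P_k$ be the law that episode $k$ would have under the forecast, and put $J_k=\E_{\bar P_k}Z$.

\begin{lemma}\label{lem:info}
With probability at least $1-3\delta'$, we have $\sum_kJ_k\lesssim\Lambda$.
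\end{lemma}
\begin{proof}
Let $P'_k$ be the law of episode $k$ under the same policy in an environment $M'$, and put $D_k=\int h^2(P_k,P_k')\,dw_k(M')$.

\emph{Progress of the posterior.} Let $\mathcal L(M')$ be the likelihood ratio of $M'$ to $M$ on the whole trajectory. Let $\Xi_k=\int\sqrt{P_k'/P_k}\,dw_k$, evaluated at the observed episode. Then $\E_k\Xi_k=1-D_k\le e^{-D_k}$ and $\prod_k\Xi_k=\int\sqrt{\mathcal L}\,dw$. So, with probability at least $1-\delta'$,
\[
e^{\sum_kD_k}\int\sqrt{\mathcal L}\,dw\le1/\delta' .
\]
Let $\nu$ be $w$ conditioned on the set in \eqref{eq:cost}. For $M'$ in this set, $\mathcal L>0$ almost surely, so every $w_k$ is well defined. Conditioning step by step gives $\E\mathcal L^{-1}\le e^K$ for such $M'$. By the inequalities of Jensen and Markov, with probability at least $1-\delta'$,
\[
\int\sqrt{\mathcal L}\,dw\ge e^{-K}\Big(\int\mathcal L^{-1}d\nu\Big)^{-1/2}\ge e^{-K}(e^K/\delta')^{-1/2}.
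\]
On both events, $\sum_kD_k\le\frac32\Lambda$.

\emph{The median.} Fix $(t,s,a)$ and abbreviate the true and the candidate laws by $p$ and $p'$. Choose $\varrho$ with $w_k\{h(p,p')\le\varrho\}\ge3/4$ and $w_k\{h(p,p')\ge\varrho\}\ge1/4$. By Hoeffding's inequality, more than half of the samples lie within $\varrho$ of $p$, except with probability $e^{-n/8}$. In that case the ball of Step 3 has radius at most $2\varrho$, and it contains a sample within $\varrho$ of $p$. All samples in the ball are then within $5\varrho$ of $p$. As $h^2$ is convex, $\epsilon_t(s,a)\le5\varrho$, and so
\begin{equation}\label{eq:median}
w_k\big\{M':h\big(p_t(\cdot|s,a),p_t'(\cdot|s,a)\big)\ge\epsilon_t(s,a)/5\big\}\ge1/4 .
\end{equation}
By a union bound, the conditional probability that \eqref{eq:median} fails for some triple in episode $k$ is at most $1/T$. By \eqref{eq:conc}, with probability at least $1-\delta'$, there are at most $2+\Lambda$ such episodes. Each of them has $J_k\le1$.

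Consider any other episode. Along a trajectory, let $\iota_t(M')$ indicate the event in \eqref{eq:median} at $(t,s_t,a_t)$. Let $Z'$ be the variable of Lemma~\ref{lem:hell} for the pair $M,M'$. Then
\[
Z'\ge1-\prod_t\Big(1-\frac{\iota_t\epsilon_t^2}{25}\Big)\ge\frac1{25}\sum_t\iota_t\,\epsilon_t^2\prod_{u<t}(1-\epsilon_u^2).
\]
Integrating with \eqref{eq:median} gives $\int Z'\,dw_k\ge Z/100$ on every trajectory. By Lemma~\ref{lem:hell},
\[
J_k\lesssim h^2(P_k,\bar P_k)\lesssim\E_kZ\lesssim\int\E_kZ'\,dw_k\lesssim D_k .
\]
Summing over $k$ proves the lemma.
\end{proof}

\subsection{Regret of a single episode}\label{app:episode}
Fix an episode and its forecast. In this subsection we write $J$, $\tau$, $P$ and $\bar P$ without the index $k$, and \emph{$B$ stands for $B_k$}. For an interval $I\subseteq[1,\ell]$, let $\ip yf_I=\sum_{t\in I}\ip{y_t}{f_t}$, and let $\Psi_I$ be the part of the sum $\Psi$ with $t\in I$. We omit $I$ when it is $[1,\ell]$. The flows $\xb$, $\xc$, $\xe$ and $x$ are those of Algorithm~\ref{alg:plan}. All four lie in $\mathcal C$, because $\Psi(\xb,\xb)=0$ and $\Psi(\xb,\xc)=\Gamma_\ell\ge0$.

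\subsubsection{Forecast rewards and true gaps}
\begin{lemma}\label{lem:duel}
For all flows $y,z$ and every interval $I$,
\[
\Big|\Psi_I(z,y)-\sum_{t\in I}\big(|y_t|\ip{z_t}{g_t}-|z_t|\ip{y_t}{g_t}\big)\Big|\le2H\big(1+\ip{y}{\epsilon}_I+\ip{z}{\epsilon}_I\big).
\]
\end{lemma}
\begin{proof}
Put $u_t=V_t-\min V_t$ and $\rho_t=\min V_t-\min V_{t+1}$. The function $r+u_{t+1}(s')$ takes values in $[0,H]$, and the total variation distance is at most $\sqrt2h$. The Bellman equation of the true environment thus gives
\[
\bar r_t(s,a)=\rho_t-g_t(s,a)+u_t(s)-\bar p_tu_{t+1}(s,a)+\xi_t(s,a),\qquad|\xi_t|\le2H\epsilon_t,
\]
where $\bar p_tu(s,a)=\sum_{s'}\bar p_t(s'|s,a)u(s')$. The array $(|z_t|y_t)_t$ is a flow, since $|z_t|$ is nonincreasing and $|z_1|=1$. Along each trajectory of its policy, the sum of $u_t(s_t)-u_{t+1}(s_{t+1})$ over the steps played in $I$ telescopes to a number in $[-H,H]$. Taking the expectation under the forecast, we obtain
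\[
\Big|\sum_{t\in I}|z_t|\ip{y_t}{\bar r_t+g_t}-\sum_{t\in I}|z_t||y_t|\rho_t\Big|\le H+2H\ip y\epsilon_I .
\]
Exchange $y$ and $z$ and subtract. The terms with $\rho_t$ cancel.
\end{proof}

\subsubsection{Coverage of the explorer}
\begin{lemma}\label{lem:cover}
For every flow $y$, with the convention $0/0=0$,
\[
\sum_{t,s,a}\frac{y_t(s,a)^2}{x_t(s,a)}\le6\kappa AL\max\Big\{1,\frac{-\Psi(\xb,y)}{B}\Big\}.
\]
\end{lemma}
\begin{proof}
Every entry of $\bar p$ is at most twice the average of the $n$ sampled entries. Hence $\sum_s\omega_t(s)\le2\kappa$. Every flow satisfies $y_t(s,a)\le\omega_t(s)$.

Let $1/\lambda$ be the maximum in the statement. Then $y'=(1-\lambda)\xb+\lambda y$ lies in $\mathcal C$. In particular, every coordinate that is positive for some flow is positive somewhere on $\mathcal C$, and hence at $\xe$. First-order optimality of $\xe$ gives $\sum\omega y'/\xe\le\sum\omega\le2\kappa AL$, where the sums run over these coordinates. Finally, $y^2/x\le3\omega y/\xe\le(3/\lambda)\,\omega y'/\xe$.
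\end{proof}

\subsubsection{A surrogate for the forecast error}
The sum $\ip{x}{\epsilon^2}$ can be as large as $LJ$. We replace $\epsilon$ by a function for which this sum is at most $2J$.

Start the policy of $x$ in state $s$ at step $t$, and run it under the forecast. Let $\phi_t(s)$ be the expectation of $\prod_{u=t}^{\tau}\big(1-\epsilon_u(s_u,a_u)^2\big)$, where an empty product equals one. Thus $\phi_{\ell+1}=1$ and $\phi_1(s_1)=1-J$. Define $\he_t(s,a)\ge0$ by
\[
\he_t(s,a)^2=\sum_{s'}\bar p_t(s'|s,a)\Big[\big(\phi_{t+1}(s')-\phi_t(s)\big)^2+2\epsilon_t(s,a)^2\phi_t(s)\phi_{t+1}(s')\Big].
\]

\begin{lemma}\label{lem:surrogate}
The following hold.
\begin{enumerate}
\item[(a)] $\ip x{\he^2}\le2J$, and $\ip{x_t}{1-\phi_t}\le J$ for every $t$.
\item[(b)] $\phi_t(s)\epsilon_t(s,a)\le\he_t(s,a)$ and $|\bar p_t\phi_{t+1}(s,a)-\phi_t(s)|\le\he_t(s,a)$.
\item[(c)] $\ip x\epsilon\le1+2LJ$.
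\end{enumerate}
\end{lemma}
\begin{proof}
All expectations are under $\bar P$.

(a) Put $\Phi_t=\phi_t(s_t)$ for $t\le\tau+1$ and $\Phi_t=1$ afterwards. Put $\epsilon_t=\epsilon_t(s_t,a_t)$ for $t\le\tau$ and $\epsilon_t=0$ afterwards. Given the history before the decision at step $t$, the conditional mean of $(1-\epsilon_t^2)\Phi_{t+1}$ is $\Phi_t$. So $\Phi$ is a submartingale, and $\ip{x_t}{1-\phi_t}\le\E(1-\Phi_t)\le J$. The same identity gives
\[
\E\big[\Phi_{t+1}^2-\Phi_t^2\big]=\E\big[(\Phi_{t+1}-\Phi_t)^2+2\epsilon_t^2\Phi_t\Phi_{t+1}\big]\ge\ip{x_t}{\he_t^2}.
\]
The left sides sum to $1-(1-J)^2\le2J$.

(b) For $\epsilon\le1$ we have $(\phi'-\phi)^2+2\epsilon^2\phi\phi'\ge\epsilon^2(\phi^2+\phi'^2)$, which gives the first bound. The second is Jensen's inequality.

(c) With $v=\sum_t\epsilon_t^2$, we have $Z\ge1-e^{-v}\ge\frac12\min\{1,v\}$. Hence $\sum_t\epsilon_t\le\min\{L,\sqrt{Lv}\}\le1+L\min\{1,v\}\le1+2LZ$. Take expectations.
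\end{proof}

\subsubsection{Probing an interval}
Suppose that $J\le1/48$. For an interval $I=[i,j]$, define the \emph{probe} $y^I$ as the flow of the following policy, which is used only in the analysis. Follow the policy of $\xb$. If it is about to act at step $i$, switch to an optimal policy of the true environment. After switching, stop at the first step $t^*\ge i$ such that $\phi_{t^*}(s_{t^*})<1/2$ or $t^*=j+1$.

This policy acts at step 1, because $\phi_1(s_1)\ge1/2$. The probe equals $\xb$ before $I$, vanishes after $I$, and plays only optimal actions in $I$. Hence
\begin{equation}\label{eq:probe}
\Psi(\xb,y^I)=\Psi_I(\xb,y^I),\qquad\ip{y^I}{g}_I=0 .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $\eta=\big(2^{14}\kappa AL\max\{1,H/B\}\big)^{-1}$. If $J\le1/48$ and $\ip{\xb}{\epsilon}_I\le4$, then at least one of the following holds:
\[
\text{(i)}\quad\ip x{\he^2}_I\ge\eta;\qquad\qquad\text{(ii)}\quad\ip{y^I}{\epsilon}_I\le\tfrac18\ \text{ and }\ |y^I_j|\ge|\xb_i|-\tfrac14 .
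\]
\end{lemma}
\begin{proof}
Write $y=y^I$ and $X=\ip y\he_I$. In $I$, the probe acts only where $\phi\ge1/2$. So $\ip y\epsilon_I\le2X$ by Lemma~\ref{lem:surrogate}(b).

Let $F$ be the event that the probe switches. Its probability under the forecast is $|\xb_i|$. We sum the expected increments of $\phi$ from step $i$ to step $t^*$. By Lemma~\ref{lem:surrogate}(a),(b) and $\xb\le3x$,
\[
\E\big[\mathbf 1_F\,\big(1-\phi_{t^*}(s_{t^*})\big)\big]\le\ip{\xb_i}{1-\phi_i}+X\le3J+X .
\]
The variable on the left exceeds $1/2$ when $F$ occurs and $t^*\le j$. Therefore $|y_j|\ge|\xb_i|-6J-2X$. If $X\le1/16$, then (ii) holds.

Suppose that $X>1/16$. Lemma~\ref{lem:duel} and \eqref{eq:probe} give $-\Psi(\xb,y)\le2H(5+2X)\le164HX$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cover},
\[
X^2\le\ip x{\he^2}_I\sum_{t,s,a}\frac{y_t(s,a)^2}{x_t(s,a)}\le\ip x{\he^2}_I\cdot984\,\kappa AL\,X\max\{1,H/B\}.
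\]
Since $16\cdot984<2^{14}$, (i) follows.
\end{proof}

\subsubsection{The episode bound}
\begin{lemma}\label{lem:episode}
For every episode,
\begin{equation}\label{eq:epregret}
\E_k\Delta_k\lesssim B+H+\Big(B+\frac{H^2}B\Big)\kappa ALJ .
\end{equation}
If $B\ge12H$, then also
\begin{equation}\label{eq:eplength}
1\lesssim P(\tau=L_k)+\kappa ALJ .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Proof of \eqref{eq:epregret}.} We have $\Delta_k\le HL$ and $H\le B+H^2/B$, so we may assume that $J\le1/48$. Put $\Theta=4B+44H$. Going from left to right, cut $[1,\ell]$ into shortest intervals $I$ with $\ip{\xb}g_I\ge\Theta$, and a remainder on which this sum is below $\Theta$. If there are $m$ such intervals, then $\ip{\xb}g\le(m+1)(\Theta+H)$.

Take one of these intervals with $\ip{\xb}\epsilon_I\le4$. Suppose that alternative (ii) of Lemma~\ref{lem:probe} holds. As $\xb$ is long, $|y^I_t|\ge1/4$ throughout $I$. Lemma~\ref{lem:duel} and \eqref{eq:probe} then give
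\[
\Psi(\xb,y^I)\ge\Theta/4-2H\big(5+\tfrac18\big)>B\ge\Gamma_\ell,
\]
which contradicts the choice of $\xb$. So each of the $m$ intervals satisfies $\ip{\xb}\epsilon_I>4$ or $\ip x{\he^2}_I\ge\eta$. The intervals are disjoint, and Lemma~\ref{lem:surrogate} yields $m\le\frac34(1+2LJ)+2J/\eta$. Since $(B+H)\max\{1,H/B\}\le2(B+H^2/B)$, we get
\[
\ip{\xb}g\lesssim B+H+(B+H^2/B)\,\kappa ALJ .
\]
Next, $x\in\mathcal C$ and $\xb$ is long, so Lemma~\ref{lem:duel} gives
\[
-B\le\Psi(\xb,x)\le\ip{\xb}g-\tfrac12\ip xg+2H\big(1+4\ip x\epsilon\big).
\]
By Lemma~\ref{lem:surrogate}(c), $\ip xg$ therefore obeys the same bound as $\ip{\xb}g$, up to a constant. Finally, $\ip xg=\E_{\bar P}\Delta_k$, and Lemma~\ref{lem:hell} gives $\E_k\Delta_k\le2\ip xg+128HLJ$.

\emph{Proof of \eqref{eq:eplength}.} We may assume that $LJ\le1/48$. If $\ell=L_k$, then $\bar P(\tau=L_k)=|x_\ell|\ge1/6$. Lemma~\ref{lem:hell} gives $1/6\le2P(\tau=L_k)+128J$, as required.

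If $\ell<L_k$, then $\Gamma_\ell>B-1\ge11H$ by \eqref{eq:lip}. By Lemma~\ref{lem:surrogate}(c), both $\ip{\xb}\epsilon$ and $\ip{\xc}\epsilon$ are at most $3(1+2LJ)\le4$. Apply Lemma~\ref{lem:probe} to $I=[1,\ell]$. Under alternative (ii), the probe is long, because $|\xb_1|=1$. The choice of $\xc$, Lemma~\ref{lem:duel} and \eqref{eq:probe} would then give
\[
11H<\Gamma_\ell\le\Psi(y^I,\xc)\le2H\big(5+\tfrac18\big),
\]
which is false. So (i) holds, and $2J\ge\eta=(2^{14}\kappa AL)^{-1}$.
\end{proof}

\subsection{Completing the proof}\label{app:complete}
The letter $B$ again denotes the input of Algorithm~\ref{alg:main}. By Lemma~\ref{lem:info} and \eqref{eq:params},
\begin{equation}\label{eq:total}
\kappa AL\sum_kJ_k\lesssim G .
\end{equation}
At most $T/L+1$ episodes have $\tau_k=L_k$. By \eqref{eq:conc}, with probability at least $1-\delta'$,
\[
\sum_kP_k(\tau_k=L_k)\le2(T/L+1)+2\Lambda\lesssim G .
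\]
Summing \eqref{eq:eplength} now shows that the number of episodes with $B_k\ge12H$ is at most an absolute constant times $G$. This constant does not depend on $c_0$. We fix $c_0$ to be equal to it, so there are at most $k_0$ such episodes.

Let $j$ be the least nonnegative integer with $2^jB\ge12H$. There are then at most $(j+1)k_0$ episodes, and in all of them $B\le B_k\le2^jB\le\max\{B,24H\}$. Moreover, $j+1\le2^j\le\max\{1,24H/B\}$. Hence
\[
\sum_k(B_k+H)\le k_0\big(2^{j+1}B+(j+1)H\big)\lesssim\Big(B+\frac{H^2}B\Big)G,\qquad B_k+\frac{H^2}{B_k}\lesssim B+\frac{H^2}B .
\]
Summing \eqref{eq:epregret} and using \eqref{eq:total}, we obtain $\sum_k\E_k\Delta_k\lesssim(B+H^2/B)G$. Together with \eqref{eq:split}, this proves the theorem on an event of probability at least $1-6\delta'=1-\delta$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We multiply the number of choices by letting the learner wait, as in \cite{domingues}. For episodic MDPs with random contexts, a bound of the form (i), weaker by a logarithmic factor, appears in \cite{cmdp}. We use a random code to avoid that factor. The notation introduced below is local to this appendix.

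\subsection{The construction}
Let $b=H-2$. The states are \emph{home}, \emph{prize}, and $S-2$ \emph{rooms} numbered $0,\dots,S-3$. The learner starts at home. Time is divided into $U=\lfloor T/(4b+1)\rfloor$ cycles with steps $0,\dots,4b$, followed by a remainder. Unless stated otherwise, the reward is a fair coin and the next state is home. The exceptions in each cycle are as follows.
\begin{itemize}
\item At step 0, action 1 leads from home to room 0.
\item At steps $1,\dots,b$, rooms pay 0. Actions 1 and 2 lead from room $v$ to rooms $2v$ and $2v+1$ modulo $S-2$, respectively.
\item At steps $b+1,\dots,2b$, action 1 stays in the current room. Every other action in a room opens a \emph{door}. The door leads to the prize with a probability $\theta$ that depends on the door and the cycle, and leads home otherwise.
\item At steps $b+1,\dots,4b-1$, the prize state leads to itself. At steps $2b+1,\dots,4b$, it pays 1.
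\end{itemize}
A door is specified by a step, a room and an action, so each cycle has $D=b(S-2)(A-1)\ge24$ doors. All of them can be reached because $2^b\ge S$, and at most one is opened per cycle.

Measure rewards relative to $1/2$ per step. A cycle in which a door is opened yields $b(\theta-1/2)$ in expectation, and any other cycle yields at most 0. From any state, the optimal value for the rest of the cycle lies in $[-1/2,b]$, and every cycle ends at home. Thus $H(M)\le b+3/2\le H$. Note that $U\ge T/(8H)$ and $HSA\lesssim D\le HSA$.

\subsection{Proof of (i)}
Let $m=\lfloor K/4\rfloor$ and $n=\lfloor\sqrt{mDU}/6\rfloor$. The assumptions give $m\ge2$ and $U\ge mD$. Hence $2m\le n\le U$.

A random \emph{codeword} consists of $n$ distinct cycles chosen uniformly, with one uniformly chosen door in each. Fix a set $F$ of at most $n$ cycle-door pairs. A random codeword meets $F$ in at least $m$ pairs with probability at most
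\[
\binom nm\Big(\frac n{DU}\Big)^m\le\Big(\frac{en^2}{mDU}\Big)^m\le12^{-m}.
\]
Draw $N=\lfloor e^K\rfloor$ independent codewords, and put $R=3^{-m}N/2$. Then $R\ge6\cdot12^{-m}N$. By Chernoff's bound, the probability that at least $R$ codewords meet $F$ in $m$ or more pairs is at most $2^{-R}$. There are at most $2^{DU}\le2^{T^2}$ sets $F$, and $R\ge e^{0.7K}/4\ge T^{2.8}/4>T^2$. So we can fix a list of codewords such that, for every $F$, fewer than $R$ of them meet $F$ in $m$ or more pairs.

For a codeword $z$ in the list, let $M_z$ have $\theta=3/4$ at the doors of $z$, called good, and $\theta=1/4$ at all other doors, called bad. Let $M_\emptyset$ have $\theta=1/4$ everywhere. Fix an algorithm, and let $E_z$ be the event that at least $m$ of the first $n$ doors it opens belong to $z$. Until the $m$th such door is opened, the likelihood ratio of $M_z$ to $M_\emptyset$ is at most $3^m$. Therefore
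\[
\frac1N\sum_z\mathbb P_z(E_z)\le\frac{3^m}N\,\E_\emptyset\sum_z\mathbf 1_{E_z}\le\frac{3^mR}N=\frac12 .
\]
Choose $z$ with $\mathbb P_z(E_z)\le1/2$. The optimal value of $M_z$ is $T/2+nb/4$. If the algorithm opens $n_+$ good and $n_-$ bad doors, then
\[
\E_z\Delta\ge\frac b4\,\E_z[n-n_++n_-].
\]
The variable in brackets is nonnegative. Outside $E_z$ it is at least $n-m\ge n/2$: either at most $n$ doors are opened and $n_+<m$, or $n_->n-m$. Hence $\E_z\Delta\ge bn/16\gtrsim H\sqrt{SATK}$. \hfill$\square$

\subsection{Proof of (ii)}
In $M_0$, all doors have $\theta=0$, and the prize state pays a fair coin instead of 1. Then $H(M_0)\le3/2$. For an interval $W$ of cycles and a door $d$, let $M_{W,d}$ be the original construction with $\theta=1$ at door $d$ in the cycles of $W$, and $\theta=0$ elsewhere. The class has at most $1+DU^2\le T^3$ members.

Let $\bar n\le U$ be the expected number of doors opened in $M_0$. Each of them costs $b/2$, so $\bar n\le2R_0/b$. Put $q=\max\{1,\lceil2\bar n/D\rceil\}\le U$, and take $q$ disjoint intervals of $\lfloor U/q\rfloor$ cycles each. For one such interval $W$ and some door $d$, the probability in $M_0$ that $d$ is opened during $W$ is at most $\bar n/(qD)\le1/2$. The observations in $M_0$ and $M_{W,d}$ have the same law until this happens. So in $M_{W,d}$, with probability at least $1/2$, the learner misses a gain of $b/2$ in every cycle of $W$. As $q\le1+4R_0/(bD)$, its regret satisfies
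\[
\E\Delta\ge\frac b4\Big\lfloor\frac Uq\Big\rfloor\ge\frac{bU}{8q}\gtrsim\min\Big\{bU,\frac{b^2DU}{R_0}\Big\}\gtrsim\min\Big\{T,\frac{H^2SAT}{R_0}\Big\}.
\]
\hfill$\square$

\section{Proofs of Corollaries \ref{cor:periods}--\ref{cor:entropy}}\label{app:cor}
We apply Theorem~\ref{thm:upper} with $B=H$ and $\kappa=S$, and with $\delta=1/T$ for bounds in expectation. For any law $p$ on the $2S$ outcomes, the uniform measure on the simplex gives mass $T^{-(2S-1)}$ to the set $\{p':p'\ge(1-1/T)p\}$. Every $p'$ in this set satisfies $\chi^2(p\|p')\le2/T$.

\subsection{Many unknown periods}
Independently for each pair $(s,a)$, let $w$ draw a period uniformly from $\{1,\dots,T\}$, and then a uniform law for each phase. Since $SA\le N$, the event that all periods are correct and all laws lie in the sets above has probability at least $T^{-SA-(2S-1)N}\ge T^{-2SN}$. So \eqref{eq:cost} holds with $K=2SN\log T$.

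The tempered posterior is again a product over the pairs. Given the period, the laws of the phases are independent Dirichlet vectors, whose parameters are one plus half the observed counts. The weight of each period is a product of the corresponding Dirichlet integrals. Sampling therefore takes polynomial time. \hfill$\square$

\subsection{Quasi-periodic MDP}
The admissible families $(f_{s,a})$ have an $\eta$-net in the supremum norm of log-cardinality $O(\eta^{-d/\beta})$ \cite{kt}. Only $\lambda$ modulo one matters, and we round it to a grid of mesh $\eta^{1/\min\{1,\beta\}}/T$. Let $w$ be uniform on the product of the net and the grid. Some member approximates every probability at every time within $O(\eta)$, so each $\chi^2$ term in \eqref{eq:cost} is $O(\eta^2)$. With $\eta=T^{-\beta/(2\beta+d)}$, condition \eqref{eq:cost} holds for
\[
K=O\big(\eta^{-d/\beta}+\log T+T\eta^2\big)=O\big(T^{d/(2\beta+d)}\big).
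\]
\hfill$\square$

\subsection{Learnable patterns}
Let $w$ draw a uniform element of $\Sigma_T$ and $qSA$ independent uniform laws. Then \eqref{eq:cost} holds with $K=\log|\Sigma_T|+2qS^2A\log T$. This gives the upper bound, and hence sublinear regret when $\log|\Sigma_T|=o(T)$.

Conversely, suppose that $\log|\Sigma_T|\ge q\alpha T$ for some $\alpha\in(0,1)$ and infinitely many $T$, and fix such a $T$. A prefix is determined by the indicator sequences of its $q$ symbols. So for some symbol $v$, the set $Y\subseteq\{0,1\}^T$ of sequences $(\mathbf 1\{\sigma_t=v\})_{t\le T}$ has at least $e^{\alpha T}$ elements.

Let $\gamma=\alpha/8$. In every state, let action 1 have mean reward $1/2+\gamma$ under symbol $v$ and $1/2-\gamma$ under the other symbols. Let all other actions have mean reward $1/2$, and let all transitions lead to one fixed state. These environments have $H(M)=1$. For $y\in Y$, the expected regret is $\gamma$ times the expected Hamming distance between $y$ and $(\mathbf 1\{a_t=1\})_{t\le T}$.

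Choose $\varrho>0$, depending only on $\alpha$, such that Hamming balls of radius $\varrho T$ have at most $e^{\alpha T/4}$ points. The likelihood ratio of each environment to the one with fair rewards is at most $(1+2\gamma)^T\le e^{\alpha T/4}$. Averaged over $y\in Y$, the probability that the distance is at most $\varrho T$ is therefore at most $e^{\alpha T/2}/|Y|\le e^{-\alpha T/2}$. Hence some environment has expected regret at least $\gamma\varrho T(1-e^{-\alpha T/2})$, which is not $o(T)$. \hfill$\square$

\end{document}
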